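# Complexity Results in Modal Team Semantics: Iteration Makes Nonemptiness Complex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anttila, Kontinen, and Yang showed that the nonemptiness atom NE does not raise the complexity of propositional satisfiability or validity, and conjectured that many of their results extend to other convex and union-closed logics. We show that they extend to basic modal logic, but that iteration sets a limit. Modal logic with NE, a synchronous "always", and an asynchronous "eventually" is convex and union closed, and its NE-free fragment is decidable in EXP. Yet over serial models its validity problem is $\Pi^0_1$-complete, its satisfiability problem is coNEXP-complete, and its model-checking problem is coNP-complete, each already with one occurrence of NE. Entailment is undecidable over arbitrary models as well. We also classify these problems, over serial models, for propositional dynamic logic with NE. If NE is kept out of the scope of non-atomic diamonds, validity is EXP-complete, whereas entailment is 2EXPSPACE-complete.

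## 1 Introduction

In team semantics, a formula is evaluated on a set of valuations or possible worlds, called a *team*. The simplest non-classical statement about a team is that it has a member. This is expressed by the *nonemptiness atom* NE [21], which is also the source of the non-classical behaviour of Aloni's bilateral state-based modal logic BSML [2].

The extension PL(NE) of classical propositional logic defines exactly the team properties that are *convex* and *union closed* [4]. Anttila, Kontinen, and Yang [5] proved that its satisfiability problem (SAT) is NP-complete, its validity problem (VAL) is coNP-complete, and its model-checking problem (MC) is in P. Their proofs rest on the two closure properties. Convexity shrinks a satisfying team to one member per occurrence of NE, and union closure reduces validity to singletons. They conjecture that many of these results carry over to other convex and union-closed logics, such as the modal extensions of PL(NE).

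We study how far this goes, and we also treat the entailment problem (ENT). For the basic modal logic ML(NE) with the usual team modalities, the conjecture is correct. We then add two iterated modalities. The formula $\mathsf G\varphi$ says that $\Box^n\varphi$ holds for every $n$, as in synchronous team temporal logic [14]. The formula $\mathsf F\varphi$ applies the usual team diamond to the reachability relation, as in the set semantics for asynchronous team temporal logic [13]. We combine these two readings because both preserve flatness, convexity, and union closure. We call the resulting logic TL(NE).

Our main result is that **validity in TL(NE) over serial models is undecidable, even with a single occurrence of NE**. So a convex and union-closed extension of a decidable classical logic need not even be axiomatizable.

Table 1 lists the results. It also covers propositional dynamic logic with NE, and its *synchronous fragment* sPDL(NE), in which NE does not occur under non-atomic diamonds.

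| Logic | SAT | VAL | ENT | MC |
|---|---|---|---|---|
| ML [15] | PSPACE | PSPACE | PSPACE | in P |
| ML(NE) | PSPACE | PSPACE | PSPACE | in P |
| PDL [8, 9] | EXP | EXP | EXP | in P |
| TL(NE) | coNEXP | $\Pi^0_1$ | $\Pi^0_1$ | coNP |
| sPDL(NE) | EXPSPACE | EXP | 2EXPSPACE | PSPACE |
| PDL(NE) | EXPSPACE | $\Pi^0_1$ | $\Pi^0_1$ | PSPACE |

*Table 1. Complexity over serial models. All entries except "in P" are completeness results.*

The jumps from EXP to $\Pi^0_1$ and to 2EXPSPACE need no complexity-theoretic assumption. Neither does the failure of the small model property of [5]: one occurrence of NE can force a team of size $2^k$ by a formula of length polynomial in $k$.

Temporal team logics are known to become undecidable with Boolean negation [16], or with inclusion atoms and Boolean disjunction [20]. Those logics are neither convex nor union closed.

Several of our tools have precedents.

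- Our normal form is an infinitary, single-disjunct version of the quasi-flat form used by Lück and in [13]; see also [4].
- The model-checking lower bounds restate the hardness of automaton universality [17, 19], which is used similarly in [6].
- Our boxes update a set of worlds as in logics of conformant planning [22]. The EXPSPACE bound parallels the one for such planning [10].
- An unknown distance also causes undecidability in parametric temporal logic with equality [3]. In our setting a single NE supplies the distance and permits only one comparison across it, so the whole reduction has to fit into that comparison.

Section 2 defines the logics and proves the normal form. Sections 3–6 treat model checking, satisfiability, validity, and entailment. Section 7 lists some remaining questions.

## 2 Preliminaries

**Definition 1 (Syntax).** The *classical formulas* $\alpha$ and *programs* $\pi$ of PDL are given by
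$$\alpha::=p\mid\neg p\mid\bot\mid\top\mid\alpha\wedge\alpha\mid\alpha\vee\alpha\mid[\pi]\alpha\mid\langle\pi\rangle\alpha,\qquad \pi::=a\mid\alpha?\mid\pi;\pi\mid\pi\cup\pi\mid\pi^*,$$
where $a$ is an atomic program. The logic PDL(NE) adds the atom NE, with tests remaining classical. It has the following fragments.

- ML(NE) has one program $a$. We write $\Box=[a]$ and $\Diamond=\langle a\rangle$.
- TL(NE) has the programs $a$ and $a^*$. We write $\mathsf G=[a^*]$ and $\mathsf F=\langle a^*\rangle$.
- sPDL(NE) allows NE in the scope of $\langle\pi\rangle$ only if $\pi$ is atomic.

On classical formulas, $\neg$ and $\to$ abbreviate the corresponding negation normal forms. We write $A$ both for the finite set of atomic programs in use and for their union as a program.

A *model* $M$ consists of a set $W$ of worlds, relations $R_a$ for $a\in A$, and a valuation. **Unless stated otherwise, models are serial**, meaning that every world has an $R_a$-successor for every $a\in A$. The set $\|\alpha\|\subseteq W$ and the relation $R_\pi$ are defined by the ordinary single-world semantics.

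Read as a regular expression, $\pi$ defines a nonempty language $L(\pi)$ of words over atomic programs and tests, and $R_\pi=\bigcup_{u\in L(\pi)}R_u$. For a word $u$, we read $\langle u\rangle$ and $[u]$ as strings of modalities. A *team* is a set $t\subseteq W$, and $R[t]$ is its image under $R$.

**Definition 2 (Semantics).** For classical literals $\alpha$, including $\bot$ and $\top$, we let $t\models\alpha$ iff $t\subseteq\|\alpha\|$. Further:

- $t\models\mathrm{NE}$ iff $t\neq\emptyset$;
- $t\models\varphi\wedge\psi$ iff $t\models\varphi$ and $t\models\psi$;
- $t\models\varphi\vee\psi$ iff $t=s\cup s'$ for some $s\models\varphi$ and $s'\models\psi$;
- $t\models[\pi]\varphi$ iff $R_u[t]\models\varphi$ for all $u\in L(\pi)$;
- $t\models\langle\pi\rangle\varphi$ iff $s\models\varphi$ for some $s$ with $s\subseteq R_\pi[t]$ and $t\subseteq R_\pi^{-1}[s]$.

For atomic programs these are the standard lax clauses [11]. The box clause retains the laws of PDL:
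$$[\pi;\rho]\varphi\equiv[\pi][\rho]\varphi,\qquad[\pi\cup\rho]\varphi\equiv[\pi]\varphi\wedge[\rho]\varphi,\qquad[\pi^*]\varphi\equiv\varphi\wedge[\pi][\pi^*]\varphi.$$
The *might operator* is $\blacklozenge\varphi:=(\varphi\wedge\mathrm{NE})\vee\top$.

A formula is *convex* if its truth in $s$ and in $t\supseteq s$ implies its truth in every team between them. It is *union closed* if its truth is preserved by unions of nonempty families of teams. It is *flat* if it holds in a team exactly when it holds in all singleton subteams.

As in [5], the *flattening* $\varphi^f$ is the result of replacing NE by $\top$. We record what the flattening forgets in a set of classical formulas.

**Definition 3 (Demands).** The set $D(\varphi)$ of *demands* of $\varphi$ is empty for classical literals, and
$$\begin{aligned}
D(\mathrm{NE})&=\{\top\},\\
D(\psi_1\wedge\psi_2)&=D(\psi_1)\cup D(\psi_2),\\
D(\psi_1\vee\psi_2)&=\{\psi_i^f\wedge\delta\mid i\in\{1,2\},\ \delta\in D(\psi_i)\},\\
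D([\pi]\psi)&=\{\langle u\rangle\delta\mid u\in L(\pi),\ \delta\in D(\psi)\},\\
D(\langle\pi\rangle\psi)&=\{\langle\pi\rangle(\psi^f\wedge\delta)\mid\delta\in D(\psi)\}.
\end{aligned}$$

The set $D(\varphi)$ can be effectively enumerated, and it is empty iff $\varphi$ is classical. The formula $\blacklozenge\alpha$ has a valid flattening and one demand, which is equivalent to $\alpha$. A formula of ML(NE) has at most one demand per occurrence of NE, each of length $O(|\varphi|^2)$. Under $\mathsf G$, one occurrence yields infinitely many demands.

**Lemma 1 (Normal form).** *In every model, serial or not, $t\models\varphi$ iff $t\subseteq\|\varphi^f\|$ and $t$ meets $\|\delta\|$ for every $\delta\in D(\varphi)$.*

*Proof.* We use induction on $\varphi$. Literals and conjunctions are immediate.

Let $\varphi=\psi_1\vee\psi_2$. If $t=s_1\cup s_2$ with $s_i\models\psi_i$, then $s_i\subseteq\|\psi_i^f\|$, and $s_i$ meets $\|\psi_i^f\wedge\delta\|$ for all $\delta\in D(\psi_i)$. For the converse, take $s_i=t\cap\|\psi_i^f\|$.

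Let $\varphi=[\pi]\psi$. We have $R_u[t]\subseteq\|\psi^f\|$ for all $u\in L(\pi)$ iff $t\subseteq\|[\pi]\psi^f\|$. Also, $R_u[t]$ meets $\|\delta\|$ iff $t$ meets $\|\langle u\rangle\delta\|$.

Let $\varphi=\langle\pi\rangle\psi$, and let $s$ witness $t\models\varphi$. Every world of $t$ has a successor in $s\subseteq\|\psi^f\|$, so $t\subseteq\|\varphi^f\|$. Every world of $s$ has a predecessor in $t$, so $t$ meets $\|\langle\pi\rangle(\psi^f\wedge\delta)\|$ for all $\delta\in D(\psi)$. For the converse, take $s=R_\pi[t]\cap\|\psi^f\|$. ∎

**Corollary 1.** *All formulas of* PDL(NE) *are convex and union closed. Classical formulas are flat and have their ordinary meaning on singletons.*

We use two groups of standard facts.

*Dynamic logic* [8, 9]. In a finite model, $\|\alpha\|$ and $R_\pi$ are computable in polynomial time. Classical satisfiability is EXP-complete, and it remains so over serial models. For the upper bound, add the conjunct $[A^*]\bigwedge_{a}\langle a\rangle\top$. For the lower bound, replace each $a$ by $a;r?$ with $r$ fresh, so that a sink falsifying $r$ can be added to any model.

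*Tilings.* A tile is a unit square with coloured sides. A finite set $T$ of tiles *tiles* a rectangle if the rectangle can be filled with unrotated copies of them so that touching sides agree and the outer border is white. The usual simulation of Turing machines, in which rows are configurations [7], gives the following for input $T$ and $n$ in unary. Whether $T$ tiles

- (T1) some rectangle is $\Sigma^0_1$-complete;
- (T2) some rectangle of width $2^n$ is EXPSPACE-complete;
- (T3) some rectangle of width $2^{2^n}$ is 2EXPSPACE-complete.

## 3 Model-Checking Problem

An instance of MC[L] consists of a finite model, a team $t$, and $\varphi\in\mathrm L$, and asks whether $t\models\varphi$. The upper bounds of this section will be reused for satisfiability.

**Proposition 1.** *Model checking is in* P *for* ML(NE), coNP-*complete for* TL(NE), *and* PSPACE-*complete for* sPDL(NE) *and* PDL(NE). *The lower bounds hold for fixed formulas with one occurrence of* NE.

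*Proof.* For ML(NE), apply Lemma 1 directly. In general, first check that $t\subseteq\|\varphi^f\|$. Then search for a demand that $t$ misses, starting from $(\varphi,t)$ and moving nondeterministically:

- from $(\psi_1\wedge\psi_2,s)$ to $(\psi_i,s)$;
- from $(\psi_1\vee\psi_2,s)$ to $(\psi_i,s\cap\|\psi_i^f\|)$;
- from $(\langle\pi\rangle\psi,s)$ to $(\psi,R_\pi[s]\cap\|\psi^f\|)$;
- from $([\pi]\psi,s)$ to $(\psi,R_u[s])$ for some $u\in L(\pi)$.

By induction on $\psi$, the pair $(\mathrm{NE},\emptyset)$ is reachable from $(\psi,s)$ iff $s$ misses a demand of $\psi$. The word $u$ can be guessed letter by letter along an automaton for $L(\pi)$, so polynomial space suffices.

In TL(NE), the word $u$ is $a^d$. We may assume $d<2^{|W|}$, since by then the sequence $R_a^d[s]$ has taken all its values. Guessing $d$ in binary and computing $R_a^d$ by repeated squaring puts the search in NP.

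For hardness, regard a complete nondeterministic automaton over $A$ as a model. Let $t$ be its set of initial states, and let $p$ mark its accepting states. Then $t\models[A^*]\blacklozenge p$ iff the automaton accepts every word. This problem is coNP-hard for one letter [19] and PSPACE-hard for two [17]. ∎

## 4 Satisfiability Problem

The problem SAT[L] asks whether a formula of L holds in some nonempty team of some model. We show that it amounts to model checking in a model of exponential size. We begin by noting that demands can be met separately.

**Lemma 2.** *A formula $\varphi$ containing* NE *is satisfiable iff $\varphi^f\wedge\delta$ is classically satisfiable for every $\delta\in D(\varphi)$.*

*Proof.* Necessity follows from Lemma 1. For sufficiency, choose a pointed model of each $\varphi^f\wedge\delta$. In the disjoint union of these models, the distinguished worlds form a team satisfying $\varphi$. ∎

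The *Fischer–Ladner closure* $\Sigma$ of finitely many classical formulas is obtained by closing under subformulas, including tests, and under the rules
$$\langle\pi;\rho\rangle\beta\mapsto\langle\pi\rangle\langle\rho\rangle\beta,\qquad\langle\pi\cup\rho\rangle\beta\mapsto\langle\pi\rangle\beta,\ \langle\rho\rangle\beta,\qquad\langle\pi^*\rangle\beta\mapsto\langle\pi\rangle\langle\pi^*\rangle\beta$$
and their counterparts for boxes. It has linearly many members, each of polynomial length [8]. The *type* $\mathrm{tp}(w)$ of a world is the set of members of $\Sigma$ true at it.

Let $U$ be the following model. Its worlds are all types realized in serial models. We put $\sigma R_a\sigma'$ iff, in some serial model, a world of type $\sigma$ has an $a$-successor of type $\sigma'$. A variable is true at $\sigma$ iff it belongs to $\sigma$.

The model $U$ is serial. It can be computed in exponential time by classical satisfiability tests on formulas of polynomial length. Moreover, $U$ is the filtration through $\Sigma$ of a disjoint union of models witnessing all its edges. Hence $\mathrm{tp}(\sigma)=\sigma$ in $U$, by the filtration lemma [8, 9].

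**Lemma 3.** *Let $\Sigma$ be the closure of $\varphi^f$, and let $t_U=\|\varphi^f\|$ in $U$. Then $\varphi$ is satisfiable iff $t_U\ne\emptyset$ and $t_U\models\varphi$.*

*Proof.* Suppose a nonempty team $t$ of $M$ satisfies $\varphi$. The map $\mathrm{tp}\colon M\to U$ preserves atomic edges and the truth of members of $\Sigma$. So it preserves $R_\pi$ whenever the tests of $\pi$ lie in $\Sigma$. Every demand is built from $\top$ and members of $\Sigma$ by conjunctions and diamonds of such programs, so its truth is preserved too. Since $\mathrm{tp}[t]\subseteq t_U$, Lemma 1 gives $t_U\models\varphi$. The other direction is trivial. ∎

For the lower bounds we use *succinct automata*. These are nondeterministic finite automata with state set $\{0,1\}^k$, given by Boolean circuits $\mathrm{Init}(\bar x)$, $\mathrm{Acc}(\bar x)$, and $\Delta_a(\bar y,\bar x)$ for $a\in A$. The circuit $\Delta_a$ describes the $a$-transitions from $\bar y$ to $\bar x$. We require that an initial state exists and that every state has a successor for every letter. This can be arranged by adding a rejecting sink that is initial and is a successor of every state.

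**Lemma 4.** *Whether a succinct automaton accepts every word is* EXPSPACE-*hard. Over a one-letter alphabet it is* coNEXP-*hard.*

*Proof.* For the first claim, reduce from the complement of (T2). The automaton accepts those words over $T$ that are not row-by-row listings of a tiled rectangle of width $2^n$. It guesses a fault: a length that is not a positive multiple of $2^n$, a non-white border side, or a mismatch between neighbours. Neighbours lie at distance $1$ or $2^n$, so it only stores a tile, some flags, and counters of $O(n)$ bits.

For the second claim we use a succinct form of the Chinese remainder argument of [19]. Deciding 3-colourability of a graph on $\{0,\dots,2^n-1\}$ whose edges are given by a circuit is NEXP-complete [18]. By Ingham's theorem [12], there is a constant $c\ge2$ such that $[m^3,(m+1)^3)$ contains a prime for every integer $m\ge c$. Say that a prime $p$ *names* the vertex $z$ if $(c+z)^3\le p<(c+z+1)^3$. Every vertex has a name. Names have $O(n)$ bits and can be recognized in polynomial time [1].

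The automaton starts in any state $(p,q,0,0)$ such that $p$ and $q$ name adjacent vertices. At each step it increments the last two components modulo $p$ and $q$, respectively. A state $(p,q,i,j)$ is accepting iff $\min(i,2)=\min(j,2)$. Thus $a^d$ is rejected iff the map $p\mapsto\min(d\bmod p,2)$ gives different values to any two names of adjacent vertices.

If some $a^d$ is rejected, choosing one name for each vertex gives a 3-colouring. Conversely, given a 3-colouring with colours $0,1,2$, choose $d$ whose residue modulo each name is the colour of the vertex named. Then $a^d$ is rejected. ∎

We now describe a succinct automaton $\mathcal B$ by a classical formula. Introduce a variable for each gate of its circuits, let $\mathrm{Def}$ be the conjunction of the gate equations, and use the name of a circuit for its output variable. Put
$$\alpha_{\mathcal B}:=\mathrm{Init}\wedge[A^*]\Big(\mathrm{Def}\wedge\bigwedge_{a\in A}\Big([a]\Delta_a\wedge\bigwedge_{i\le k}\big((x_i\to[a]y_i)\wedge(\neg x_i\to[a]\neg y_i)\big)\Big)\Big).$$
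This formula has polynomial length and the following two properties.

- (A1) Along any path from a world satisfying $\alpha_{\mathcal B}$, the values of $\bar x$ form a run of $\mathcal B$ on the label of the path, and the output variables have their intended values.
- (A2) Label a finite rooted subtree of the tree $A^*$ by states, so that the root is initial and the edges are transitions. This labelling extends to a model on the whole tree whose root satisfies $\alpha_{\mathcal B}$.

For (A2), extend the labelling by arbitrary transitions, let $\bar y$ hold the state of the parent (any state at the root), and evaluate the gates.

**Proposition 2.** *Satisfiability is* coNEXP-*complete for* TL(NE), *and* EXPSPACE-*complete for* sPDL(NE) *and* PDL(NE). *The lower bounds hold with one occurrence of* NE.

*Proof.* For inclusion, compute $U$ and apply Lemma 3 and Proposition 1. For hardness, let
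$$\varphi_{\mathcal B}:=\alpha_{\mathcal B}\wedge[A^*]\blacklozenge\mathrm{Acc}.$$
This formula is in sPDL(NE), and it is in TL(NE) if $A=\{a\}$. By Lemma 2, it is satisfiable iff $\alpha_{\mathcal B}\wedge\langle u\rangle\mathrm{Acc}$ is satisfiable for every $u\in A^*$. By (A1) and (A2), this holds iff $\mathcal B$ accepts every word. Now apply Lemma 4. ∎

**Corollary 2.** *Every satisfiable $\varphi\in$* PDL(NE) *is satisfiable in a model of size $2^{O(|\varphi|)}$. For every $k$, there is a satisfiable* TL(NE)-*formula of length polynomial in $k$, with one occurrence of* NE, *that holds only in teams of size at least $2^k$.*

*Proof.* The first claim follows from Lemma 3. For the second, let $\mathcal B$ be a counter modulo $2^k$ in which every state is initial and only $0$ is accepting. It accepts every word. A team satisfying $\varphi_{\mathcal B}$ must contain, for every $d$, a world with counter value $-d \bmod 2^k$. ∎

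## 5 Validity Problem

As in [5], a formula is *valid* if it holds in all nonempty teams, and VAL[L] is the problem of recognizing the valid formulas of L. We first extend the argument of [5] to the synchronous fragment. We then show that validity in TL(NE) is undecidable.

**Lemma 5.** *A formula $\varphi$ is valid iff $\varphi^f$ and all demands of $\varphi$ are classically valid.*

*Proof.* For necessity, apply Lemma 1 to singletons. Sufficiency is immediate from the same lemma. ∎

The demands of a formula $\varphi\in$ sPDL(NE) are, up to equivalence, the formulas $\langle u\rangle\top$ with $u$ in a regular language $K(\varphi)$. This language is empty for classical formulas. Otherwise we read it off Definition 3:
$$\begin{gathered}
K(\mathrm{NE})=\{\varepsilon\},\qquad K(\psi\wedge\chi)=K(\psi)\cup K(\chi),\qquad K(\psi\vee\chi)=\psi^f?\,K(\psi)\cup\chi^f?\,K(\chi),\\
K([\pi]\psi)=L(\pi)\,K(\psi),\qquad K(\langle a\rangle\psi)=a\,\psi^f?\,K(\psi).
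\end{gathered}$$

**Proposition 3.** VAL[sPDL(NE)] *is* EXP-*complete.*

*Proof.* We claim that $\langle u\rangle\top$ is valid iff every test in $u$ is valid. Sufficiency follows from seriality. For necessity, suppose that a test occurring after $k$ atomic steps of $u$ fails at some world $w$. Put a chain of $k$ new worlds in front of $w$, each having the next world as its only successor under every atomic program. Then $\langle u\rangle\top$ fails at the start of the chain.

By Lemma 5, it therefore suffices to check the validity of $\varphi^f$ and of the tests that occur in words of $K(\varphi)$. These tests can be listed in polynomial time. Hardness is inherited from PDL. ∎

For TL(NE), we reduce from (T1). Let $T$ be a set of tiles. Add a new colour, grey, and all variants of the tiles in which some white sides are recoloured grey. This does not affect whether a rectangle can be tiled. If one can, it can now be tiled with white appearing only on the border. Define two relations on tiles:

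- $(\tau,\tau')\in H$ iff the right colour of $\tau$ is the left colour of $\tau'$ and, if this colour is not white, either both tiles have a white bottom or neither has;
- $(\tau,\tau')\in V$ iff the top colour of $\tau$ is the bottom colour of $\tau'$, and either both tiles have a white left side or neither has.

A *corner* is a tile whose left and bottom sides are white. A *helix of width* $N\ge1$ is an infinite sequence $\tau_0,\tau_1,\dots$ with infinitely many corners such that $(\tau_i,\tau_{i+1})\in H$ and $(\tau_i,\tau_{i+N})\in V$ for all $i$.

**Lemma 6.** *$T$ tiles some rectangle iff there is a helix of some width.*

*Proof.* Given a tiling with white only on the border, list its rows from bottom to top and repeat the list forever. The result is a helix.

Conversely, a helix of width $N$ has corners at two positions $i$ and $i+hN$ with $h\ge1$. Put $\tau(x,y):=\tau_{i+x+yN}$ for $x,y\ge0$. Neighbouring tiles of this array match. Let $e\ge1$ be least such that $\tau(e,0)$ has a white left side. Such an $e$ exists by the definition of $V$, since $\tau(N,0)=\tau(0,1)$.

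By $V$, in every row the left side of $\tau(x,y)$ is white for $x\in\{0,e\}$ and not white for $0<x<e$. Rows $0$ and $h$ begin with corners. So by $H$, the bottoms of $\tau(x,0)$ and $\tau(x,h)$ are white for all $x<e$. Hence the tiles $\tau(x,y)$ with $x<e$ and $y<h$ form a rectangle with a white border. ∎

Next we compress all vertical constraints into one forbidden pattern: "$P$ here, and $Q$ exactly $d$ steps later". Our formula will have no control over $d$, so the pattern itself must exclude the distances that do not fit the encoding.

Identify $T$ with $\{1,\dots,k\}$ and put $B:=2k+3$. Take variables $c_{\tau,j}$ for $\tau\in T$ and $0\le j<B$. The *spelling* of a sequence $\tau_0,\tau_1,\dots$ is the labelling of $\mathbb N$ that makes only $c_{\tau_i,j}$ true at position $iB+j$. We call $j$ the *offset* of this position. Define
$$\begin{aligned}
P&:=\bigvee\{c_{\tau,j}\mid j\in\{0,\tau,k+1\}\},\\
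Q&:=\bigvee\{c_{\tau,j}\mid j\ge k+2,\ \text{ or }\ 1\le j\le k\text{ and }(j,\tau)\notin V\}.
\end{aligned}$$
A *$d$-clash* is a position $x$ such that $P$ holds at $x$ and $Q$ holds at $x+d$.

**Lemma 7.** *Let $d\geq 1$. The spelling of $\tau_0,\tau_1,\dots$ has no $d$-clash iff $d=NB$ for some $N\ge1$ such that $(\tau_i,\tau_{i+N})\in V$ for all $i$.*

*Proof.* Let $r=d\bmod B$. If $r\ge k+2$, then position $0$ is a clash. If $1\le r\le k+1$, then position $k+1$ is a clash, since $k+2\le k+1+r<B$.

Now let $d=NB$, so that $x=iB+j$ and $x+d$ have the same offset $j$. If $P$ holds at $x$, then $j\in\{0,\tau_i,k+1\}$. The formula $Q$ never holds at offsets $0$ and $k+1$. For $j=\tau_i$, it holds at $x+d$ iff $(\tau_i,\tau_{i+N})\notin V$. ∎

**Proposition 4.** *Over serial models, validity is $\Pi^0_1$-complete for* TL(NE) *and* PDL(NE). *Hardness holds for formulas of the form $\mathsf F(\alpha\wedge\Box\mathsf G\blacklozenge\beta)$, where $\alpha$ and $\beta$ are classical formulas of* TL(NE).

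*Proof.* Inclusion follows from Lemma 5, since the demands can be enumerated and PDL is decidable.

For hardness, let $\mathit{ok}$ be the conjunction of the following classical formulas:

1. exactly one of the variables $c_{\tau,j}$ is true;
2. $c_{\tau,j}\to\Box c_{\tau,j+1}$, for all $\tau$ and all $j<B-1$;
3. $c_{\tau,B-1}\to\Box\bigvee\{c_{\tau',0}\mid(\tau,\tau')\in H\}$, for all $\tau$;
4. $\mathsf F\bigvee\{c_{\tau,0}\mid\tau\text{ is a corner}\}$.

Put $\mathit{bad}:=\mathsf{GF}\neg\mathit{ok}$ and
$$\Phi_T:=\mathsf F\big((\mathit{bad}\vee P)\wedge\Box\mathsf G\blacklozenge(\mathit{bad}\vee Q)\big).$$
Up to equivalence, the demands of $\Phi_T$ are
$$\delta_d:=\mathsf F\big((\mathit{bad}\vee P)\wedge\Diamond^d(\mathit{bad}\vee Q)\big)\qquad(d\ge1).$$
Each of them implies $\Phi_T^f\equiv\mathsf F(\mathit{bad}\vee P)$. So by Lemma 5, $\Phi_T$ is valid iff every $\delta_d$ is. We show that some $\delta_d$ can be falsified iff there is a helix.

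Suppose there is a helix of width $N$. Regard its spelling as a model on $\mathbb N$ with the successor relation. Then $\mathit{ok}$ holds everywhere, so $\mathit{bad}$ holds nowhere. By Lemma 7, $\delta_{NB}$ is false at $0$.

Conversely, suppose $\delta_d$ is false at a world $w$. If $\mathit{bad}$ held at $w$, it would hold at every reachable world, and seriality would make $\delta_d$ true. So some world reachable from $w$ satisfies $\mathsf G\,\mathit{ok}$.

By condition 4 and seriality, from that world we can reach an infinite path that starts at offset $0$ and passes infinitely often through labels $c_{\tau,0}$ with $\tau$ a corner. By conditions 1–3, the labels on this path spell a sequence that obeys $H$ and has infinitely many corners. The path has no $d$-clash, because $\delta_d$ is false at $w$. By Lemma 7, the sequence is a helix.

By Lemma 6, $\Phi_T$ is therefore valid iff $T$ tiles no rectangle. ∎

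In contrast with PL(NE) and BSML, which have complete natural deduction systems [21, 2], we obtain the following.

**Corollary 3.** *No proof system with a recursively enumerable set of theorems is sound and complete for validity in* TL(NE) *over serial models.*

The countermodel obtained from a helix is a single trace. Hence validity is also undecidable over teams of traces, with the synchronous $\mathsf G$ of [14] and the set-based asynchronous $\mathsf F$ of [13].

## 6 Entailment Problem

The problem ENT[L] asks, for $\varphi,\psi\in\mathrm L$, whether every team satisfying $\varphi$ satisfies $\psi$. For three of our logics its complexity follows quickly from the preceding sections. The synchronous fragment requires more work.

**Lemma 8.** *We have $\varphi\not\models\psi$ iff one of the following holds:*

1. *$\varphi$ is classical and $\psi$ is not;*
2. *$\varphi\wedge\blacklozenge\neg\psi^f$ is satisfiable;*
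3. *$\varphi\wedge\neg\delta$ is satisfiable for some $\delta\in D(\psi)$.*

*Proof.* By Lemma 1, condition 1 says that the empty team is a counterexample. Conditions 2 and 3 are the two ways in which a nonempty team can be one. ∎

**Proposition 5.**

1. *For* ML(NE), *satisfiability, validity, and entailment are* PSPACE-*complete, both over serial and over arbitrary models.*
2. *For* TL(NE) *and* PDL(NE), *entailment is $\Pi^0_1$-complete over serial models, and $\Pi^0_1$-hard over arbitrary models.*

*Proof.* 1. The proofs of Lemmas 2, 5, and 8 work for either class of models. They reduce each problem to polynomially many classical satisfiability tests of polynomial length. Classical satisfiability and validity are PSPACE-complete for both classes [15].

2. Inclusion follows from Lemma 8 and Proposition 2. For hardness, $\Phi_T$ is valid over serial models iff $\mathrm{NE}\wedge\mathsf G\Diamond\top\models\Phi_T$. This holds whichever class is used for the entailment, since a team satisfying $\mathsf G\Diamond\top$ generates a serial submodel. ∎

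For the synchronous fragment we need a familiar property of the Fischer–Ladner closure.

**Lemma 9.** *Two worlds have the same type if they agree on the variables in $\Sigma$ and on all formulas $\langle b\rangle\gamma$ and $[b]\gamma$ in $\Sigma$ with $b$ atomic.*

*Proof.* Let $\langle\pi\rangle\beta\in\Sigma$ and $xby\in L(\pi)$, where $x$ consists of tests and $b$ is atomic. Then there is $\langle b\rangle\gamma\in\Sigma$ such that $\langle y\rangle\beta$ implies $\gamma$, and $\langle x\rangle\langle b\rangle\gamma$ implies $\langle\pi\rangle\beta$. This follows by induction on $\pi$:

- For $\pi=b$, take $\gamma=\beta$. Unions are immediate.
- For $\pi_1;\pi_2$, use $\langle\pi_1\rangle\langle\pi_2\rangle\beta$ or $\langle\pi_2\rangle\beta$, according to which factor contains $b$.
- For $\pi_1^*$, use $\langle\pi_1\rangle\langle\pi_1^*\rangle\beta$ and the factor containing $b$.

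Now we show by induction on length that the two worlds agree on each member of $\Sigma$. Suppose one of them satisfies $\langle\pi\rangle\beta$. If the witnessing word consists of tests, these tests and $\beta$ transfer to the other world by the induction hypothesis. Otherwise the word is $xby$ as above, and the tests in $x$ and the formula $\langle b\rangle\gamma$ transfer. Boxes are dual, and the Boolean cases are trivial. ∎

Call a set of types *$b$-admissible for $\sigma$* if it is the set of types of the $b$-successors of some world of type $\sigma$. This can be decided in doubly exponential time, by a classical satisfiability test on a formula of exponential length.

Lemma 9 allows *grafting*. Take a new root with the valuation prescribed by $\sigma$. For each $b\in A$, give it $b$-successors, taken from any disjoint models, whose types form a $b$-admissible set for $\sigma$. Then the root has type $\sigma$.

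**Proposition 6.** ENT[sPDL(NE)] *is in* 2EXPSPACE.

*Proof.* By Lemma 8 and Proposition 2, it remains to decide condition 3 when $\varphi$ contains NE. Call two words $u,v$ *compatible* if $\varphi^f\wedge[u]\bot\wedge\langle v\rangle\top$ is satisfiable. By Lemma 2, condition 3 says that some $u\in K(\psi)$ is compatible with every $v\in K(\varphi)$.

Let $\Sigma$ be the closure of $\{\varphi^f,\psi^f\}$. Merge consecutive tests into possibly empty subsets of $\Sigma$, and write
$$u=X_0a_1X_1\cdots a_mX_m,\qquad v=Y_0b_1Y_1\cdots b_lY_l.$$
Regard $u$ as the word $(X_0,a_1)\cdots(X_{m-1},a_m)(X_m,\#)$, and treat $v$ likewise. Automata for $K(\psi)$ and $K(\varphi)$ in this format can be computed in exponential time.

Let $u_i$ and $v_i$ be the suffixes starting at $X_i$ and $Y_i$. Let $E_i$ be the set of types of worlds satisfying $[u_i]\bot$. Define $C_i$ in the same way for $\langle v_i\rangle\top$, and $J_i$ for the conjunction of the two formulas. Whenever the sets in question are defined, we have:

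- $\sigma\in E_i$ iff $X_i\not\subseteq\sigma$, or else $i<m$ and some $a_{i+1}$-admissible set for $\sigma$ is included in $E_{i+1}$.
- $\sigma\in C_i$ iff $Y_i\subseteq\sigma$ and, if $i<l$, some $b_{i+1}$-admissible set for $\sigma$ meets $C_{i+1}$.
- $\sigma\in J_i$ iff $\sigma\in E_i\cap C_i$ and the following holds: if $i<\min(m,l)$, $X_i\subseteq\sigma$, and $a_{i+1}=b_{i+1}$, then some $a_{i+1}$-admissible set for $\sigma$ is included in $E_{i+1}$ and meets $J_{i+1}$.

In each case, necessity follows by taking the types of the successors of a witness. Sufficiency follows by grafting witnesses for the sets with index $i+1$. In the third clause, a witness for $C_i$ already suffices if $X_i\not\subseteq\sigma$, and a witness for $E_i$ suffices if $i=l$. If $a_{i+1}\ne b_{i+1}$, the two sets of successors are grafted separately.

The words are compatible iff some type in $J_0$ contains $\varphi^f$. Pad the shorter word on the right. The recurrences then give a deterministic automaton that decides compatibility by reading the pair from right to left. Its states are essentially triples of sets of types, so it can be constructed in doubly exponential time.

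By guessing $v$, we obtain a nondeterministic automaton of doubly exponential size for the set of words $u$ that are incompatible with some $v\in K(\varphi)$. Condition 3 says that $K(\psi)$ is not included in this set. Inclusion between nondeterministic automata is decidable in space polynomial in their size. ∎

**Proposition 7.** ENT[sPDL(NE)] *is* 2EXPSPACE-*hard, even with one occurrence of* NE *on each side.*

*Proof.* We reduce (T3) to non-entailment. The demands of the conclusion will range over candidate tilings, and those of the premise over pairs of positions to be inspected.

Let $\ell=2^n$, $N=2^\ell$, and $A=T\uplus\{0,1\}$. A *cell* is a tile followed by $\ell$ bits, which give its column number with the least significant bit first. A *code* is the row-by-row list of the cells of a tiled rectangle of width $N$.

We construct a succinct automaton $\mathcal B$. It begins by guessing an index $r<\ell$. It also has two *marks*. It may raise each of them at most once, at any time, but not the second before the first. The circuits $m_1$ and $m_2$ recognize the states in which the respective mark is being raised. A run that raises the marks after $i$ and $j$ letters is an *$(i,j)$-run*.

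A state is accepting if the second mark has not yet been raised, or if the word read so far passes all of the following checks.

- (a) The word is a nonempty sequence of cells, the first numbered $0$ and the last $N-1$. Consecutive tiles match horizontally. Tiles numbered $0$ have a white left side, and tiles numbered $N-1$ have a white right side. All tiles up to the first one numbered $N-1$ have a white bottom. All tiles from the last one numbered $0$ onwards have a white top.
- (b) Suppose the letter after the first mark is a bit of a cell other than the last. Then the letter $\ell+1$ places later differs from it iff all earlier bits of its cell are $1$.
- (c) Suppose the letters after the two marks are tiles $\tau$ and $\tau'$, and exactly one cell numbered $0$ begins after $\tau$ and no later than $\tau'$. Then the top of $\tau$ matches the bottom of $\tau'$, or their column numbers differ in bit $r$.

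The checks need only a bounded number of tiles, flags, and $O(n)$-bit counters, and they never block a run. So $\mathcal B$ can be constructed in polynomial time.

Given (a), check (b) for all positions says that the column numbers count cyclically modulo $N$. Given this, check (c) for all pairs of positions, with $r$ depending on the pair, says that vertical neighbours match. Therefore
$$u\text{ is a code}\iff\text{for all }i\le j\le|u|\text{ there is an accepting }(i,j)\text{-run on }u.\tag{$*$}$$

Include the gate equations of $m_1$ and $m_2$ in $\alpha_{\mathcal B}$, and put
$$\varphi:=\alpha_{\mathcal B}\wedge[A^*;m_1?;A^*;m_2?]\mathrm{NE},\qquad\psi:=[A^*]\blacklozenge\neg\mathrm{Acc}.$$
Since $\psi^f$ is valid, Lemmas 8 and 2 show that $\varphi\not\models\psi$ iff there is $u\in A^*$ such that, for all $v,v'\in A^*$, the formula
$$\alpha_{\mathcal B}\wedge[u]\mathrm{Acc}\wedge\langle v\rangle(m_1\wedge\langle v'\rangle m_2)\tag{$**$}$$
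is satisfiable. We show that the words $u$ with this property are exactly the codes.

Suppose $u$ has the property, and let $i\le j\le|u|$. Choose $v,v'$ so that $|v|=i$ and $vv'$ is the prefix of $u$ of length $j$. In a model of $(**)$, the path witnessing the last conjunct extends by seriality to a path labelled $u$. By (A1), this path carries an accepting $(i,j)$-run. So $u$ is a code by $(*)$.

Conversely, let $u$ be a code, and let $v,v'$ be given. If $vv'$ is a prefix of $u$, apply (A2) to an accepting $(|v|,|vv'|)$-run on $u$. This gives a model of $(**)$, since the tree has only one path from the root labelled $u$.

Otherwise, label the branch $vv'$ by any $(|v|,|vv'|)$-run. At the longest common prefix of $u$ and $vv'$, the second mark has not yet been raised. Continue from there along $u$ without raising it, so that the state at $u$ is accepting. Again (A2) gives a model of $(**)$. ∎

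**Corollary 4.** *Over serial models,* ENT[sPDL(NE)] *is* 2EXPSPACE-*complete.*

## 7 Conclusion

All the logics studied here are convex and union closed, yet their validity problems over serial models range from PSPACE-complete to undecidable. Lemma 1 explains the difference. In PL(NE) and ML(NE), each occurrence of NE places a single demand on the team, and the results of [5] carry over. Under an iterated box, one occurrence places infinitely many demands. Reasoning then involves a quantifier over this family, which the closure properties do not control.

Two questions remain. Proposition 7 uses several atomic programs, so it does not determine the complexity of entailment for TL(NE)-formulas in which NE never occurs under $\mathsf F$. Also, our lower bounds rely on boxes that move the team as a whole. The modalities of BSML are instead evaluated world by world, and we do not know the complexity of the logic that combines them with $\mathsf G$ but has no $\mathsf F$.
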